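# POLYNOMIAL-CACHE LOWER BOUNDS FOR SYMMETRIC HEAVY-TAILED GRAPH-UNIMODAL BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $K$-armed graph-unimodal bandits whose rewards are symmetric and have bounded centered moments of order $p=1+a\in(1,2]$. Recent constant-rank policies read rewards through polylogarithmically many cached sums per arm. Their gap dependence is $\Delta^{-1/a}$, while the accompanying lower bound is $\Delta^{-1}$. We show that small polynomial caches cannot improve this exponent uniformly over instances. If each arm enters at most $m$ predetermined polynomial statistics of degree at most $D$, then worst-case regret is $\Omega(K^{a/p}T^{1/p}/(mD)^7)$ on every connected graph. The statistics may be observed exactly and processed arbitrarily. The proof shows that $m$ polynomials of degree $D$ cannot locate a Cauchy law of unknown scale in $[1,3]$ more accurately than order $(mD)^{-7}$, whatever the sample size. For adaptively chosen comparisons of additive polynomial statistics, we determine the dependence on the degree. With known parameters, bounded means and a sufficiently large polylogarithmic number of comparisons per arm, minimax regret is $K^{a/p}T^{1/p}D^{-(1-a)/2}$ up to logarithmic factors, for $D\le(T/K)^{1/p}$. Thus, for $a<1$, the Gaussian rate is attainable in this model, but only at degree about $(T/K)^{1/p}$.

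## 1 INTRODUCTION

When rewards have only a moment of order $p=1+a<2$, the minimax regret of a stochastic bandit grows as $K^{a/p}T^{1/p}$ (Bubeck et al., 2013). The instances behind this rate are skewed, so symmetry may permit a better one. For symmetric rewards, Anonymous (2027) gives two parameter-free policies, APR-UCB and APR-Local, whose regret bounds scale with a gap as $\Delta^{-1/a}$. The Gaussian lower bound in that work scales as $\Delta^{-1}$, and its Section G.5 records the discrepancy.

Both policies see an arm only through $O(\log^3T)$ cached group sums. One could try to close the discrepancy by adding group variances, higher moments, polynomial U-statistics or other resampling weights. We ask how much any such change can gain.

The obstacle to a lower bound is that the full sample does carry enough information for the Gaussian rate. The loss must come from the statistics. Counting bits does not expose it, since one well-chosen bit identifies the better of two arms. Comparing moments is also insufficient, since the policy may apply any function to exact real values.

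Our first argument hides a location shift inside Cauchy noise. We write the noise using a number of random directions that does not grow with the sample size. With high probability, a small move along those directions cancels the effect of the shift on every cached polynomial at once. Our second argument handles adaptive questions by expanding a decision tree into oscillatory functions of single rewards.

The results are as follows.

1. A total-variation bound, independent of the sample size, holds for arbitrary polynomial maps of a Cauchy sample with a random common scale. It extends the classical failure of the Cauchy sample mean to every bounded collection of bounded-degree statistics.
2. Among policies with predetermined caches of polylogarithmic size and degree, APR-UCB is minimax optimal up to logarithmic factors on instances with bounded means.
3. For polylogarithmically many adaptive additive comparisons, a lower bound and a policy with known parameters match in their dependence on $K$, $T$ and the degree, up to logarithmic factors.

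The lower bounds are finite-horizon and worst-case. They constrain the logarithmic term and the finite remainder of a regret bound together. They do not determine the coefficient of $\log T$ on a fixed instance.

## 2 RELATED WORK

**Heavy-tailed and graph-unimodal bandits.** Bubeck et al. (2013) establish the rates under known moment bounds, and Genalti & Metelli (2026) study the cost of unknown parameters. Under symmetry, Tamás et al. (2025) build indices from resampled medians of means. The closest work is Anonymous (2027), which reduces these indices to constant rank and combines them with the local exploration of Combes & Proutiere (2014). Its lower bound permits unrestricted access to rewards. Ours account for the statistics a policy uses.

**Symmetric location estimation.** Rank and score methods estimate a center of symmetry at the root-$n$ rate under regularity conditions that do not involve a variance (Hodges & Lehmann, 1963; Stone, 1975). Compton & Valiant (2025) and Wang & Gao (2026) study finite-sample adaptation to the noise shape. Minsker & Strawn (2017) relate the accuracy of the median of means to approximate symmetry of its block statistics. These works do not bound what polynomial summaries can retain. Arias-Castro et al. (2013) limit the benefit of adaptive measurements, but for noisy linear measurements of a sparse vector.

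**Polynomial statistics.** Kane (2011) shows that a polynomial at a Gaussian point is rarely much smaller than its gradient. Diakonikolas et al. (2025) use estimates of this kind against polynomial threshold tests for non-Gaussian component analysis. Lemma 1 is a Cauchy counterpart that controls the $\ell_1$ norm of the gradient. Total-variation bounds through integration by parts are standard in Malliavin calculus (Nourdin & Poly, 2013), and our use of exchangeable leverage scores follows Cohen et al. (2015). The adaptive argument borrows the Fourier-norm bound for decision trees (Kushilevitz & Mansour, 1993) and the polynomial method (Nisan & Szegedy, 1994).

## 3 SETTING AND CAUCHY CONSTRUCTION

### 3.1 SYMMETRIC GRAPH-UNIMODAL BANDITS

Fix a connected graph on $K$ arms, a horizon $T\ge K\ge2$, and parameters $a\in(0,1]$ and $\sigma>0$. Put $p=1+a$. The reward streams are independent, and arm $j$ has i.i.d. rewards $X_{j,1},X_{j,2},\dots$ satisfying

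$$X_{j,1}-\mu_j\ \text{is symmetric},\qquad \mathbb E|X_{j,1}-\mu_j|^p\le\sigma^p,\qquad |\mu_j|\le\sigma. \tag{1}$$

The class $\mathcal E$ contains the instances satisfying (1) that have a unique best arm and in which every other arm has a strictly better neighbor. Write $\Delta_j$ for the gap of arm $j$, $N_j(T)$ for its pull count, and $R_T=\sum_j\Delta_jN_j(T)$. The usual heavy-tail rate is

$$\Psi_T=\sigma K^{a/p}T^{1/p}.$$

The letters $c,C$ denote positive absolute constants, and $\mathbf 1$ is the all-ones vector. A *Cauchy vector* has i.i.d. standard Cauchy coordinates.

### 3.2 TWO ACCESS MODELS

In both models the policy may be randomized and may know $T,a,\sigma$ and the graph.

**Polynomial caches.** An *$(m,D)$-cache policy* chooses, before interaction, a family of real polynomials in the variables $(X_{j,s})_{j\le K,\,s\le T}$. Each has total degree at most $D$, and at most $m$ involve any given arm. A value is revealed exactly once all rewards that it involves have been generated. Actions are arbitrary measurable functions of the round, the random seed and the revealed values.

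The APR policies belong to this class with $D=1$ and $m=O(\log^3T)$. Each arm has $O(\log^2T)$ cache keys whose signs can be drawn in advance. Each key uses $O(\log T)$ plain or signed group sums, and the leader scores add $O(\log^2T)$ sums. Studentizing every group would give $D=2$ with the same order of $m$.

**Additive comparisons.** A *$(B,D)$-comparison policy* learns about rewards only by asking whether

$$c_0+\sum_{j,s}P_{j,s}(X_{j,s})>0.$$

The sum runs over rewards already generated. The real number $c_0$ and the polynomials $P_{j,s}$, of degree at most $D$, may depend on all previous answers. On every run, at most $B$ questions involve any given arm.

### 3.3 A DIMENSION-FREE SHIFT BOUND

The construction starts from the stability of polynomials at a Cauchy point.

**Lemma 1** (Cauchy stability). *Let $Q\not\equiv0$ be a real polynomial on $\mathbb R^n$ of degree at most $d$, where $d\ge1$. Let $\xi,b$ be Cauchy vectors and $y$ be uniform on $[Y,2Y]$, all independent. Put $Z=y\xi$. For every $h>0$,*

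$$\mathbb P\Big\{\sup_{|s|\le h}|Q(Z+sb)|>2|Q(Z)|\Big\}\le25\sqrt{d^3h/Y}, \tag{2}$$

$$\mathbb P\{Q(Z+s\mathbf 1)=0\text{ for some }s\in[-h,h]\}\le50\sqrt{d^5h/Y}. \tag{3}$$

Neither bound involves $n$. The next theorem passes from one polynomial to the joint law of several.

**Theorem 2** (Polynomial shift bound). *For integers $m,D\ge1$ and $\varepsilon\in(0,1)$, there is a random scale $S\in[1,3]$, with law depending only on $(m,D,\varepsilon)$, that has the following property. For every $n$, every polynomial map $F:\mathbb R^n\to\mathbb R^m$ of degree at most $D$, and a Cauchy vector $\xi$ independent of $S$,*

$$\mathrm{TV}\big(F(S\xi),\,F(S\xi+\delta\mathbf 1)\big)\le\varepsilon\qquad\text{whenever }0\le\delta\le\frac{c\,\varepsilon^6}{(mD)^7}. \tag{4}$$

*Proof sketch.* Represent the noise as $Z+\sum_{k\le N}t_kb_k$, with Cauchy vectors $b_k$ and uniform coefficients $t_k$. When $N$ is large compared with $m$, the effect of a typical $b_k$ on $F$ can be reproduced by the other directions. Lemma 1 transfers this property to a fresh Cauchy direction, and hence to $\mathbf 1$. Integration by parts in $t$ then absorbs the shift. Section A contains the proof. □

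In particular, no estimator based on a bounded number of bounded-degree polynomials is consistent for the Cauchy location at every scale in $[1,3]$. This holds even if the polynomials change with $n$. Consistency would, by dominated convergence, send the left side of (4) to one for each fixed $\delta>0$.

## 4 REGRET OF POLYNOMIAL CACHES

Call an event in $\mathbb R^n$ *admissible* for the cache model if it is determined by $m$ polynomials of degree at most $D$. It is admissible for the comparison model if it is decided by a depth-$B$ tree of additive comparisons of degree at most $D$.

**Lemma 3** (Testing reduction). *Put $n=\lfloor3T/(2K)\rfloor$ and let $0<\delta\le\sigma$. Let $f$ be a possibly random even density whose $p$-th absolute moment is at most $\sigma^p$. Write $\mathsf P_\theta$ for the law of $n$ draws that, given $f$, are i.i.d. from $f(\cdot-\theta)$. Suppose $|\mathsf P_0(E)-\mathsf P_\delta(E)|\le1/6$ for every admissible event $E$. Then every policy in the corresponding model has $\sup_{\mathcal E}\mathbb ER_T\ge\delta T/32$.*

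A Cauchy law truncated at order $n$ is hard to distinguish from the untruncated law with $n$ samples. After multiplication by order $n^{-a/p}$, it has a bounded $p$-th moment. Theorem 2 therefore gives the following bound.

**Theorem 4** (Polynomial-cache regret). *Every $(m,D)$-cache policy satisfies*

$$\sup_{\mathcal E}\mathbb ER_T\ge\frac{c\,a\,\Psi_T}{(mD)^7}. \tag{5}$$

**Corollary 5** (Optimality of the gap exponent). *Fix $a\in(0,1]$.*

1. *If $m$ and $D$ are polylogarithmic in $T$, no $(m,D)$-cache policy improves the worst-case regret of APR-UCB on $\mathcal E$ by more than a polylogarithmic factor.*
2. *Let $K=2$, $\sigma=1$ and $0\le b<1/a$. Cache policies with $mD=T^{o(1)}$ cannot satisfy $\mathbb ER_T\le T^{o(1)}\Delta^{-b}$ uniformly over $\mathcal E$, where $\Delta$ is the gap.*

Section B proves these three statements.

## 5 ADAPTIVE COMPARISONS AND THE DEGREE BENCHMARK

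An adaptive tree of depth $B$ may contain $2^B-1$ different polynomials, so Theorem 4 says little about it. For additive questions, a different argument handles adaptivity and gives the sharp power of $D$. Define

$$f(x)=\frac p2(1+|x|)^{-p-1},\qquad f_\delta(x)=f(x-\delta). \tag{6}$$

**Lemma 6** (Polynomial phase bound). *Let $1\le D\le n$ and $0<\delta\le1$. For a real polynomial $\phi$ of degree at most $D$, put $\rho=1-|\int e^{i\phi}f|+1/n$. Then*

$$\Big|\int e^{i\phi}(f_\delta-f)\Big|\le C\delta\,D^{(1-a)/2}\rho^{1/p}\log^4(en). \tag{7}$$

A phase can thus respond strongly to a shift only if the noise also damps it strongly.

**Theorem 7** (Adaptive lower bound). *For $B\ge1$ and $1\le D\le(T/K)^{1/p}$, every $(B,D)$-comparison policy satisfies*

$$\sup_{\mathcal E}\mathbb ER_T\ge\frac{c\,\Psi_T\,D^{-(1-a)/2}}{B\log^6(eBT)}. \tag{8}$$

*Proof sketch.* A slightly smoothed tree is a mixture of additive phases of total weight $\exp\{O(B\log(eBn))\}$. Lemma 6 bounds its acceptance probability under $f+z(f_\delta-f)$ on a large complex disc. That probability is therefore close to a low-degree polynomial in $z$, which changes little between $0$ and $1$. Section C contains the proof. □

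**Theorem 8** (Matching degree dependence). *For $1\le D\le(T/K)^{1/p}$, there is a $(B,D)$-comparison policy with $B\le C\log^3T$ that takes $T,a,\sigma$ as inputs and satisfies*

$$\sup_{\mathcal E}\mathbb ER_T\le C\,\Psi_T\,D^{-(1-a)/2}\sqrt{\log T}. \tag{9}$$

The policy applies a Chebyshev polynomial to each reward before summing within a block (Section D). At $D=(T/K)^{1/p}$, the quantity $\Psi_TD^{-(1-a)/2}$ equals $\sigma\sqrt{KT}$. For fixed $K$ and $a<1$, regret $T^{1/2+o(1)}$ with $T^{o(1)}$ comparisons is therefore possible if and only if the permitted degree is at least $T^{1/p-o(1)}$.

Table 1: Worst-case regret on $\mathcal E$, omitting logarithms and constants that depend on $a$. The last two rows assume $D\le(T/K)^{1/p}$.

| Policy or class | Statistics | Choice of statistics | Regret |
|---|---|---|---|
| APR-UCB | Linear | Predetermined | $\lesssim\Psi_T$ |
| Any $(m,D)$-cache policy | General polynomials | Predetermined | $\gtrsim\Psi_T(mD)^{-7}$ |
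| Any $(B,D)$-comparison policy | Additive polynomials | Adaptive | $\gtrsim\Psi_TD^{-(1-a)/2}/B$ |
| Theorem 8 | Additive polynomials | Adaptive | $\lesssim\Psi_TD^{-(1-a)/2}$ |

## 6 CONCLUSION

Symmetry permits the Gaussian regret rate, but small predetermined caches of low-degree polynomials retain the heavy-tail exponent. For a subpolynomial number of adaptive additive comparisons, degree $D$ gains a factor $D^{(1-a)/2}$, up to subpolynomial factors, until the Gaussian rate is reached. We do not claim that the exponent seven in (5) or the dependence on $B$ in (8) is sharp. The case of fully adaptive, non-additive polynomials remains open.

## A COMPLETE SHIFT-BOUND PROOFS

### A.1 ONE-VARIABLE PRELIMINARIES

We use the following classical facts. In the first two, $q$ is a real polynomial of degree at most $k$, with $k\ge1$, and $\|q\|$ is its maximum modulus on $[-r,r]$ (Borwein & Erdélyi, 1995).

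- **Markov's derivative inequality:** $\|q'\|\le k^2\|q\|/r$. Hence $|q|\ge\|q\|/2$ on some subinterval of length $r/(2k^2)$.
- **Bernstein's inequality:** $|q'(x)|\le k\|q\|/\sqrt{r^2-x^2}$ for $|x|<r$.
- **Van der Corput's lemma:** if $\phi'$ is monotone and $|\phi'|\ge\Lambda$ on an interval $J$, then $|\int_Je^{i\phi}|\le4/\Lambda$ (Stein, 1993).
- **Cauchy sums:** for a Cauchy vector $b$, the variable $w\cdot b$ is Cauchy with scale $\|w\|_1$. Hence $\mathbb P\{|w\cdot b|\ge|w\cdot\mathbf 1|\}\ge1/2$.

**Lemma 9** (Logarithmic averages). *Let $q(z)=q_0\prod_\zeta(z-\zeta)$ be a nonzero polynomial of degree at most $d$.*

*(i) For a standard Cauchy variable $t$, $x\in\mathbb R$ and $y>0$,*

$$\mathbb E\log|q(x+yt)|=\log|q_0|+\frac12\sum_\zeta\log\big[(x-\operatorname{Re}\zeta)^2+(y+|\operatorname{Im}\zeta|)^2\big].$$

*This is at least $\log|q(x+iy')|$ whenever $|y'|\le y$.*

*(ii) If $J\subseteq[-R,R]$ has measure $|J|\ge R$, $\lambda\ge1$ and $|z|\le\lambda R$, then*

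$$\log|q(z)|\le\frac1{|J|}\int_J\log|q|+d\log(12\lambda).$$

*Proof.* Both statements reduce to one linear factor.

For (i), conjugating $\zeta$ does not change $|s-\zeta|$ for real $s$, so assume $\operatorname{Im}\zeta\le0$. In the upper half-plane, $\log|z-\zeta|$ is then the Poisson integral of its boundary values. Evaluating at $x+iy$ gives the formula, and the inequality follows term by term.

For (ii), let $G$ be the geometric mean of $|s-\zeta|$ over $J$. Comparison with an interval centered at $\operatorname{Re}\zeta$ gives $G\ge R/(2e)$. Also $G\ge|\zeta|-R$. Therefore

$$|z-\zeta|\le2\lambda R+G\le(4e\lambda+1)G\le12\lambda G.\qquad\square$$

### A.2 PROOF OF CAUCHY STABILITY

*Proof of Lemma 1.* **Step 1: a monotone potential.** Put $\Phi(y)=\mathbb E\log|Q(y\xi)|$ for $y>0$. The positive part of the integrand is integrable. Lemma 9(i) and induction on $n$, applied to the leading coefficient in the last variable, give $\Phi(y)>-\infty$.

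The vectors $(y+s)\xi$ and $y\xi+sb$ have the same law for $s>0$. Applying Lemma 9(i) to one coordinate of $b$ at a time shows that $\Phi$ is nondecreasing.

Apply Lemma 9(ii) to $s\mapsto Q(s\xi)$ with $J=[0,y]$, take expectations and use monotonicity. This gives

$$\Phi(\lambda y)\le\Phi(y)+d\log(12\lambda)\qquad(\lambda\ge1). \tag{10}$$

**Step 2: average over the scale.** For $y$ uniform on $[Y,2Y]$ and $s\ge0$,

$$\mathbb E[\Phi(y+s)-\Phi(y)]=\frac1Y\int_0^s[\Phi(2Y+v)-\Phi(Y+v)]\,dv.$$

By (10), this is at most $d(s/Y)\log24$. Applying (10) directly also bounds it by $d\log\{12(1+s/Y)\}$. Using the first bound for $s\le Y$ and the second for $s>Y$, we obtain

$$\mathbb E[\Phi(y+s)-\Phi(y)]\le4d\sqrt{s/Y}. \tag{11}$$

**Step 3: exclude nearby complex roots.** Let $\zeta$ range over the roots of $s\mapsto Q(Z+sb)$. They are almost surely nonzero. Let $t$ be an independent standard Cauchy variable and $R>0$.

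Given $(y,t)$, the vector $Z+Rtb$ has the law of $(y+R|t|)\xi$. Lemma 9(i), (11) and $\mathbb E\sqrt{|t|}=\sqrt2$ give

$$\frac12\,\mathbb E\sum_\zeta\log\Big(1+\frac{R^2}{|\zeta|^2}\Big)\le\mathbb E\log\frac{|Q(Z+Rtb)|}{|Q(Z)|}\le4\sqrt2\,d\sqrt{R/Y}.$$

A root with $|\zeta|\le R$ therefore exists with probability at most $17d\sqrt{R/Y}$.

Take $R=2dh$. Except with probability $25\sqrt{d^3h/Y}$, the factorization $Q(Z+sb)=Q(Z)\prod_\zeta(1-s/\zeta)$ yields

$$\sup_{|s|\le h}|Q(Z+sb)|\le e^{1/2}|Q(Z)|,\qquad|\nabla Q(Z)\cdot b|\le\frac{|Q(Z)|}{2h}.$$

The first inequality proves (2).

**Step 4: pass to the shift direction.** Write $\partial=\sum_i\partial/\partial x_i$. Since $b$ is independent of $Z$, the fact about Cauchy sums gives

$$\mathbb P\{|\partial Q(Z)|>|Q(Z)|/(2h)\}\le50\sqrt{d^3h/Y}.$$

Apply this to each nonzero polynomial among $Q,\partial Q,\dots,\partial^{d-1}Q$. Except with probability $50\sqrt{d^5h/Y}$, we have $|\partial^kQ(Z)|\le(2h)^{-k}|Q(Z)|$ for all $k$. Taylor's formula then gives

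$$|Q(Z+s\mathbf 1)-Q(Z)|\le(e^{1/2}-1)|Q(Z)|<|Q(Z)|\qquad(|s|\le h),$$

which proves (3). □

### A.3 PROOF OF THE POLYNOMIAL SHIFT BOUND

*Proof of Theorem 2.* **Step 1: represent the noise.** Set

$$d=2mD,\qquad\kappa=\lceil(200/\varepsilon)^2\rceil,\qquad N=Y=\kappa d^3.$$

Let $Z=y\xi$ be as in Lemma 1. Independently, let $V$ have $N$ independent Cauchy columns $b_1,\dots,b_N$, and let $t$ be uniform on $[-1,1]^N$. Put $X=Z+Vt$.

Given $(y,t)$, the coordinates of $X/Y$ are i.i.d. Cauchy with scale

$$S=\frac{y+\sum_k|t_k|}{Y}\in[1,3].$$

After rescaling, it suffices to prove, for every $F$ of degree at most $D$, that

$$\mathrm{TV}\big(F(X),F(X+h\mathbf 1)\big)\le\varepsilon\qquad\text{for }0<h\le\kappa^{-2}d^{-4}. \tag{12}$$

Indeed, this covers $\delta=h/Y\le\kappa^{-3}d^{-7}$.

**Step 2: define the compensating move.** Let $r\le m$ be the maximum rank of the Jacobian of $F$. If $r=0$, then $F$ is constant. Otherwise choose $r$ components whose Jacobian $W(x)$ has rank $r$ at some point. Wherever $W(x)$ has rank $r$, its kernel equals that of the full Jacobian. Define

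$$A(x)=W(x)VV^\top W(x)^\top,\qquad v(x)=W(x)\mathbf 1.$$

For almost every $V$, $\det A$ is a nonzero polynomial. Where it is positive, set

$$u(x)=V^\top W(x)^\top A(x)^{-1}v(x)\in\mathbb R^N.$$

Then $WVu=W\mathbf 1$, and consequently

$$\nabla F(x)\,Vu(x)=\nabla F(x)\,\mathbf 1,\qquad\|u\|_2^2=v^\top A^{-1}v. \tag{13}$$

Put $Q=9\det A-v^\top\operatorname{adj}(A)v$. The adjugate is positive semidefinite, so $Q>0$ implies $\det A>0$ and $\|u\|_2<3$. The polynomials $Q$, $\det A$ and $u_k\det A$ all have degree at most $d$ in $x$.

**Step 3: the move is usually bounded.** Draw one more independent pair $(b_0,t_0)$ with the law of $(b_1,t_1)$. Define

$$\alpha(s)=\det A(X+sb_0),\qquad\beta(s)=\det\big(A+Wb_0b_0^\top W^\top\big)(X+sb_0).$$

These are nonnegative polynomials of degree at most $d$, and they do not depend on $t_0$.

At the point $X+t_0b_0$, consider the leverage scores

$$\ell_k=b_k^\top W^\top\big(A+Wb_0b_0^\top W^\top\big)^{-1}Wb_k,\qquad0\le k\le N.$$

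They are nonnegative and sum to $r$. They are also exchangeable, because the point is symmetric in the $N+1$ pairs $(b_k,t_k)$. The matrix determinant lemma gives $\ell_0=1-\alpha(t_0)/\beta(t_0)$. Hence

$$\mathbb P\{\beta(t_0)>2\alpha(t_0)\}\le2m/N.$$

The set $\{s\in[-1,1]:\beta(s)>2\alpha(s)\}$ thus has expected measure at most $4m/N$. Its measure is less than $1/(2d^2)$ except with probability $8md^2/N\le4/\kappa$.

Condition on $(V,t)$ and apply (2) to $\det A(\cdot+Vt)$. Except with probability $25/\sqrt\kappa$, we have $\alpha\le2\alpha(0)$ on $[-1,1]$.

When both properties hold, $\beta\le4\alpha(0)$ outside a set of measure less than $1/(2d^2)$. Markov's derivative inequality then gives $\beta(0)\le8\alpha(0)$. By the determinant lemma again, with all matrices now evaluated at $X$,

$$\mathbb P\{b_0^\top W^\top A^{-1}Wb_0>7\}\le29/\sqrt\kappa. \tag{14}$$

The vector $b_0$ is independent of these matrices. If $\|u(X)\|_2^2>7$, put $w=W^\top A^{-1}v/\|u\|_2$. Then $w\cdot\mathbf 1=\|u\|_2$, and Cauchy–Schwarz gives $(w\cdot b_0)^2\le b_0^\top W^\top A^{-1}Wb_0$. By the fact about Cauchy sums, the event in (14) then has conditional probability at least $1/2$. We conclude that

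$$\mathbb P\{Q(X)\le0\}\le58/\sqrt\kappa. \tag{15}$$

**Step 4: control the exceptional part of the shift.** Fix a smooth function $\varphi:\mathbb R^m\to[0,1]$. Given $(Z,V)$, write

$$H(\theta,t)=\varphi\big(F(Z+Vt+\theta\mathbf 1)\big),$$

and let $\chi(\theta,t)$ indicate that $Q(Z+Vt+\theta\mathbf 1)>0$. Split

$$H(h,t)-H(0,t)=\int_0^h(1-\chi)\,\partial_\theta H\,d\theta+\int_0^h\chi\,\partial_\theta H\,d\theta. \tag{16}$$

For fixed $t$, the set where $\chi=0$ is a union of at most $d+1$ intervals. Each contributes at most one to the modulus of the first integral. If $\chi$ is constant on $[0,h]$, that modulus is at most the indicator of $\{Q(X)\le0\}$.

If $\chi$ is not constant, then $Q\not\equiv0$ and $Q$ vanishes somewhere on the segment. Apply (3) conditionally on $(V,t)$ and use (15). The expected modulus of the first integral is at most

$$\frac{58}{\sqrt\kappa}+50(d+1)\sqrt{d^5h/Y}\le\frac{158}{\sqrt\kappa}.$$

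**Step 5: integrate by parts.** By (13),

$$\chi\,\partial_\theta H=\chi\sum_{k=1}^Nu_k\,\partial_{t_k}H.$$

Fix every variable except $t_k$. On this line, $u_k$ is a ratio of polynomials of degree at most $d$. It is constant or has at most $2d$ critical points. The set $\{\chi=1\}$ therefore splits into at most $3d+1$ intervals on which $u_k$ is monotone and $|u_k|\le3$.

On each interval, integration by parts bounds $|\int u_k\,\partial_{t_k}H\,dt_k|$ by $12$: the boundary terms contribute at most $6$, and so does the variation of $u_k$. The density of $t_k$ is $1/2$. The expectation of the second integral in (16) thus has modulus at most

$$6(3d+1)Nh\le24dNh\le24/\kappa.$$

Altogether,

$$|\mathbb E\varphi(F(X+h\mathbf 1))-\mathbb E\varphi(F(X))|\le182/\sqrt\kappa\le\varepsilon.$$

The supremum over smooth $\varphi$ with values in $[0,1]$ is the total-variation distance. This proves (12). □

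## B DETAILED CACHE REGRET PROOFS

*Proof of Lemma 3.* We adapt the usual argument that raises one of $K$ identical arms (Auer et al., 2002). Give each arm an independent copy of the random density $f$, and set all means to zero. Under this mixture, some arm $j$ has $\mathbb EN_j(T)\le T/K$. The event $E=\{N_j(T)\le n\}$ then has probability at least $1/3$.

To decide $E$, run the policy until it either finishes or requests pull $n+1$ of arm $j$. Given the seed and the other arms' reward streams, $E$ is therefore an admissible event in $(X_{j,1},\dots,X_{j,n})$. Raising $\mu_j$ to $\delta$ leaves its probability at least $1/6$.

Now give every other arm $i$ the mean $-\eta\operatorname{dist}(i,j)$, where the distance is taken in the graph. For small $\eta>0$, every instance in the mixture belongs to $\mathcal E$ and has all positive gaps at least $\delta$.

Translation is continuous in $L^1$, so the law of the finite reward table converges in total variation as $\eta\downarrow0$. Choose $\eta$ so that $\mathbb P(E)\ge1/8$. On $E$, at least $T-n\ge T/4$ pulls are suboptimal. The regret averaged over the mixture is at least $\delta T/32$. □

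*Proof of Theorem 4.* Take $S$ from Theorem 2 with $\varepsilon=1/12$. Put $H=24n$ and $\lambda=a\sigma H^{-a/p}/3$. Let $\tilde\xi$ be a standard Cauchy variable conditioned to lie in $[-H,H]$. Then

$$\mathbb E|\tilde\xi|^p\le\frac{2/\pi}{1-2/(\pi H)}\int_0^Hx^{p-2}\,dx\le\frac{H^a}a.$$

Given $S$, the density of $\lambda S\tilde\xi$ is even and has $p$-th absolute moment at most $\sigma^p$.

Removing the conditioning changes the law of $n$ samples by at most $1/24$ in total variation, at either center. Theorem 2 therefore verifies the hypothesis of Lemma 3 with $\delta=c\lambda(mD)^{-7}$. Since $H\le36T/K$, this proves (5). □

*Proof of Corollary 5.* Equations (6), (75), (112) and (115) of Anonymous (2027), together with $N_j(T)\le T$, show that APR-UCB satisfies

$$\mathbb EN_j(T)\le C_a\{1+(\sigma/\Delta_j)^{p/a}\}\log T$$

for every suboptimal arm, where $C_a$ depends only on $a$. Splitting the arms at gap $\sigma(K/T)^{a/p}$ bounds its regret by $C_a'\Psi_T\log T$. Comparison with (5) proves the first claim.

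For the second, combine the proposed bound with $R_T\le\Delta T$. This would give worst-case regret at most $T^{b/(1+b)+o(1)}$. Since $b/(1+b)<1/p$, it contradicts (5). □

## C COMPLETE COMPARISON LOWER-BOUND PROOF

### C.1 PROOF OF THE PHASE BOUND

*Proof of Lemma 6.* Assume $\phi$ is nonconstant, since otherwise the left side of (7) vanishes. Add a constant to $\phi$ so that $\int e^{i\phi}f\ge0$, and put $u=e^{i\phi}-1$. Then

$$\int|u|^2f\le2\rho,\qquad\int_{-r}^r|u|^2\le C\rho r^{p+1}\quad(r\ge1). \tag{17}$$

Differentiating (6) gives

$$|f_\delta(x)-f(x)|\le C\delta(1+|x|)^{-p-2}. \tag{18}$$

For a small absolute constant $c_1$ and a large absolute constant $C_1$, set

$$k=\lceil C_1\log(en)\rceil,\qquad R=c_1\rho^{-1/p},\qquad\tau=\frac R{Dk^2}.$$

Because $1-p/2=(1-a)/2\le1/2$, it suffices to prove

$$\Big|\int u\,(f_\delta-f)\Big|\le C\delta k^3\sqrt\rho\,\tau^{p/2-1}. \tag{19}$$

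If $\tau\le1$, this follows from Cauchy–Schwarz, (17) and (18). Assume $\tau>1$.

**Step 1: steep regions are sparse.** Let $\Lambda=Dn$ and $E=\{x\in\mathbb R:|\phi'(x)|>\Lambda\}$. The set $E\cap[-r,r]$ splits into at most $3D$ intervals on which $\phi'$ is monotone. On each such interval $J$, van der Corput's lemma gives

$$|J|=\frac12\int_J|u|^2+\int_J\cos\phi\le\frac12\int_J|u|^2+\frac4\Lambda.$$

Using (17) and $\rho\ge1/n$, we obtain

$$|E\cap[-r,r]|\le C\rho r^{p+1}\qquad(r\ge1). \tag{20}$$

**Step 2: bound the derivative on a complex disc.** Define

$$\omega(r)=\max_{|z|\le r}\log^+\frac{|\phi'(z)|}\Lambda,\qquad\Omega=\sup_{r\ge1}\frac{\omega(r)}r<\infty.$$

For small $c_1$, (20) shows that $[-R,R]\setminus E$ has measure at least $R$. Lemma 9(ii) then gives $\omega(r)\le D\log(12r/R)$ for $r\ge R$.

For $|x|\le r$, the Cauchy density with center $x$ and scale $r$ is at most $r/(r^2+s^2)$ at $s$. Lemma 9(i) therefore gives, for $r\ge1$,

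$$\frac{\omega(r)}r\le\int_E\frac{\omega(|s|)}{1+s^2}\,ds\le\Omega\int_{E\cap[-R,R]}\frac{\max\{1,|s|\}}{1+s^2}\,ds+\frac{CD}R.$$

Summing (20) over dyadic ranges bounds the last integral by $C\rho R^p\le Cc_1$. For small $c_1$, this is at most $1/2$. Taking the supremum over $r$ yields $\Omega\le CD/R$. Hence

$$|\phi'(z)|\le C\Lambda\le Cn^2\qquad(|z|\le2\tau). \tag{21}$$

**Step 3: sharpen the bound on the real interval.** Let $M=\max_{|x|\le\tau}|\phi'(x)|$. We claim that

$$M\le Ck^3\sqrt\rho\,\tau^{p/2-1}. \tag{22}$$

Since $\sqrt\rho\,\tau^{p/2-1}\ge\rho^{1/p}\ge1/n$, we may assume $M>8/n$.

For large $C_1$, (21) and Cauchy's coefficient bound show that the degree-$k$ Taylor polynomial of $\phi'$ is within $1/n$ of $\phi'$ on $[-\tau,\tau]$. Markov's derivative inequality then supplies an interval $J\subseteq[-\tau,\tau]$ of length $\tau/(2k^2)$ on which $M/4\le|\phi'|\le M$.

On any interval of length $l$, the integral of $|e^{is}-1|^2$ is at least $c\min\{l^3,l\}$. Changing variables to $s=\phi(x)$ gives

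$$\int_J|u|^2\ge c|J|\min\{M^2|J|^2,1\}.$$

By (17),

$$\min\{M^2|J|^2,1\}\le Ck^2\rho\tau^p\le Cc_1.$$

For small $c_1$, the right side is below one. Thus $M^2|J|^2\le Ck^2\rho\tau^p$, which is (22).

**Step 4: integrate.** Since $f_\delta-f$ integrates to zero, replace $u$ by $u-u(0)$ in (19).

On $[-\tau,\tau]$, we have $|u(x)-u(0)|\le M|x|$. By (18), this region contributes at most $C\delta M$.

On its complement, Cauchy–Schwarz and (17) bound the contribution by

$$C\delta\big\{\sqrt\rho\,\tau^{-1-p/2}+|u(0)|\,\tau^{-1-p}\big\}.$$

Averaging over $[-1,1]$ gives $|u(0)|\le M+C\sqrt\rho$. Together with (22), these bounds prove (19). □

### C.2 FROM PHASES TO ADAPTIVE TREES

*Proof of Theorem 7.* Let $n=\lfloor3T/(2K)\rfloor$, so $D\le n$. Fix a depth-$B$ tree of additive comparisons on $\mathbb R^n$. We compare its acceptance probabilities under $f^{\otimes n}$ and $f_\delta^{\otimes n}$, for a $\delta\le1$ chosen below.

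**Step 1: smooth each question.** Put

$$\gamma=\frac{2^{-B}}{300n},\qquad w_-=(\gamma^2/4)^D,\qquad w_+=nD\gamma^{-D}.$$

Write a nonconstant question as $q(x)=c_0+\sum_iP_i(x_i)>0$, with $P_i(0)=0$. Rescale it so that the largest coefficient modulus among the $P_i$ is one, attained in $P_l$.

Given the other coordinates, write $q=q_0\prod_\zeta(x_l-\zeta)$. Expanding this product shows that $|q_0|\prod_\zeta\max\{1,|\zeta|\}\ge2^{-D}$.

Both one-sample densities are bounded by one. Under either law, except with probability $(n+2D)\gamma\le3n\gamma$, all $|x_i|$ are at most $1/\gamma$ and all $|x_l-\zeta|$ are at least $\gamma$. In that case $|x_l-\zeta|\ge(\gamma^2/2)\max\{1,|\zeta|\}$ for every root, so

$$|q(x)|\ge w_-,\qquad|q(x)-c_0|\le w_+. \tag{23}$$

If $|c_0|>w_+$, replace the answer by the constant indicator of $c_0>0$. Otherwise replace it by $s(q(x))$, where $s$ is the indicator of $[0,3w_+]$ convolved with the uniform density on $[-w_-,w_-]$. The replacement equals the true answer whenever (23) holds.

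The function $s$ takes values in $[0,1]$, and

$$|\hat s(\nu)|\le\min\{3w_+,\ 2/|\nu|,\ 2/(w_-\nu^2)\}.$$

Thus $\|\hat s\|_1\le C\log(ew_+/w_-)\le Cn\{B+\log(en)\}$.

Treat the smoothed answers as branching probabilities, and let $A(x)\in[0,1]$ be the resulting acceptance probability. The tree has fewer than $2^B$ questions. Under either law, $A$ therefore equals the original decision except with probability $0.01$.

**Step 2: expand into phases.** Fourier inversion along each path expresses $A$ as an integral of functions

$$\prod_{i=1}^ne^{i\phi_i(x_i)},\qquad\phi_i\text{ real},\quad\deg\phi_i\le D,$$

against a complex measure. The degree does not increase, because multiplying phases adds their polynomials. The total variation of the measure is at most a number $\mathcal N\ge1$, depending only on $B$ and $n$, with

$$\log\mathcal N\le CB\log(eBn). \tag{24}$$

**Step 3: extend to complex perturbations.** Define

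$$P(z)=\int A(x)\prod_{i=1}^n\big\{f(x_i)+z(f_\delta-f)(x_i)\big\}\,dx.$$

For a small absolute constant $c_2$, put

$$\eta=\frac{c_2\,n^{-a/p}D^{-(1-a)/2}}{\log^4(en)},\qquad r=\frac\eta\delta.$$

For real $|z|\le r$, (18) shows that each factor is a probability density. Hence $0\le P(z)\le1$.

For complex $|z|\le r$, Lemma 6 and $n^{-a/p}\rho^{1/p}\le\rho$ give

$$\Big|\int e^{i\phi}\{f+z(f_\delta-f)\}\Big|\le\Big|\int e^{i\phi}f\Big|+\rho=1+\frac1n$$

for every real $\phi$ of degree at most $D$. Step 2 therefore yields $|P(z)|\le e\mathcal N$ on this disc.

**Step 4: compare the two centers.** Let $k=\lceil\log_2(100e\mathcal N)\rceil$ and choose $\delta=\eta/(300k)$, so that $r=300k$.

The degree-$k$ Taylor polynomial of $P$ approximates it within $0.01$ on $[-r/2,r/2]$. By Bernstein's inequality, the derivative of this Taylor polynomial has modulus at most $3k/r=0.01$ on $[0,1]$. Hence $|P(1)-P(0)|\le0.03$. By Step 1, the original tree's two acceptance probabilities differ by at most $0.05$.

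**Step 5: enforce the moment bound.** Condition the density $f$ on $1+|x|\le(20n)^{1/p}$. This changes each of the two $n$-sample laws by at most $0.05$ in total variation. Every admissible event now has probabilities differing by at most $0.15<1/6$.

The conditioned density is even and has $p$-th absolute moment at most $2\log(20n)$. Multiply the samples by $\sigma/\{2\log(20n)\}$, which preserves the class of admissible events. By (24), Lemma 3 applies with a shift of at least

$$\frac{c\,\sigma\,n^{-a/p}D^{-(1-a)/2}}{B\log^6(eBn)}.$$

This proves (8). □

## D COMPLETE UPPER-BOUND PROOF

The statistic below is a polynomial substitute for the low-frequency sine underlying Lemma 23 of Anonymous (2027). We combine it with majority voting and successive elimination (Even-Dar et al., 2006).

*Proof of Theorem 8.* **Step 1: one block.** Let $D'\ge D/2$ be the largest odd integer at most $D$. For a block of length $g$, put

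$$\tau=40\sigma\max\{1,g^{1/p}/D'\},\qquad R=D'\tau.$$

Let $\psi$ be the odd polynomial of degree $D'$ that equals $\sin\{D'\arcsin(x/R)\}$ on $[-R,R]$. Direct calculation gives:

- $|\psi(x)|\le\min\{1,|x|/\tau\}$ for $|x|\le R$;
- $\psi'(x)\ge-1.2/\tau$ for $|x|\le R/2$;
- $\psi'(x)\ge0.7/\tau$ for $|x|\le\tau/2$.

To compare an arm's mean $\mu$ with $\theta\in[-\sigma,\sigma]$, ask whether the block sum of $\psi(X-\theta)$ is positive.

Write $x=\mu-\theta$, so $|x|\le2\sigma$. Let $\tilde\xi$ equal $X-\mu$ when $|X-\mu|\le R/4$, and zero otherwise. This truncation affects the block with probability at most $g(4\sigma/R)^p\le0.1$.

Symmetry gives $\mathbb E\psi(\tilde\xi)=0$. Since $\mathbb P\{|\tilde\xi|>\tau/4\}\le0.1$, the derivative bounds give $\mathbb E\psi'(\tilde\xi+s)\ge1/(2\tau)$ for $|s|\le2\sigma$. Consequently,

$$\operatorname{sgn}(x)\,\mathbb E\psi(\tilde\xi+x)\ge\frac{|x|}{2\tau},\qquad\mathbb E\psi(\tilde\xi+x)^2\le\Big(\frac{3\sigma}\tau\Big)^p.$$

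By Chebyshev's inequality, the truncated block sum fails to have the sign of $x$ with probability at most $36\sigma^p\tau^{2-p}/(gx^2)$. The actual answer is therefore correct with probability at least $0.8$ whenever

$$|x|\ge w(g):=200\sigma\max\big\{g^{-1/2},\ g^{-a/p}D^{-(1-a)/2}\big\}.$$

**Step 2: the policy.** Let $L$ be the smallest odd integer at least $30\log T$. All arms start active. For $g=1,2,4,\dots$, repeat the following until the horizon is reached.

1. Pull every active arm for $L$ fresh blocks of length $g$.
2. For each active arm, bisect $[-\sigma,\sigma]$ for $\lceil\log_2T\rceil$ steps. Decide each step by the majority answer over its $L$ blocks, and use the final midpoint as its estimate.
3. Remove every arm whose estimate is more than $4w(g)$ below the largest estimate.

There are $O(\log T)$ stages, so each arm enters $O(\log^3T)$ questions.

**Step 3: simultaneous accuracy.** Each bisection has fewer than $2T$ possible query points. At a fixed point whose distance from the mean is at least $w(g)$, Hoeffding's inequality bounds the majority error by $e^{-0.18L}\le T^{-5}$.

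The blocks occupy predetermined positions in each reward stream. A union bound over arms, stages and query points shows that all these majorities are correct, except with probability $2T^{-2}$. The exceptional event contributes at most $4\sigma/T$ to expected regret.

Outside that event, the mean always lies within $w(g)$ of the current bisection interval. The final interval has length at most $2\sigma/T\le w(g)$, so each estimate has error at most $2w(g)$. The optimal arm is never removed, and every arm surviving stage $g$ has gap at most $8w(g)$.

**Step 4: sum the regret.** Suppose the last stage in which arm $j$ is pulled has block length $g$. Then $N_j(T)\le2Lg$ and $\Delta_j\le16w(g)$. For $g=1$, the second inequality follows from $\Delta_j\le2\sigma$.

Since $w$ is decreasing and $a/p\le1/2$,

$$\Delta_jN_j(T)\le C\sigma\sqrt L\,\big\{N_j(T)^{1/2}+N_j(T)^{1/p}D^{-(1-a)/2}\big\}.$$

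Concavity and $\sum_jN_j(T)=T$ now give

$$\mathbb ER_T\le C\sqrt{\log T}\,\big\{\sigma\sqrt{KT}+\Psi_TD^{-(1-a)/2}\big\}.$$

For $D\le(T/K)^{1/p}$, the second term is at least the first. This proves (9). □
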